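# A STRUCTURE THEOREM FOR PARABOLIC CONTROL PROBLEMS IN MEASURE SPACES WITH REGULAR TARGETS

Claude

*Autonomous unpublished manuscript*

Measure-valued controls are used because they are expected to be sparse, but the optimality conditions only place them on the set where the adjoint state is extremal, and this set can be large. We study the optimal control of the heat equation in dimension $n\le 3$ with distributed tracking, control cost in $L^2(I,\mathcal M(\Omega))$ and a target in $H^{2,1}$. At almost every time, the optimal control is the sum of a density, for which we give a formula, and a measure concentrated on a set of Hausdorff dimension at most $n-1$. For $n=1$, this measure consists of at most countably many Dirac masses lying on Hölder continuous trajectories. For $n=2,3$, it contains no Dirac masses. The bound $n-1$ is attained, and it can fail for targets that are smooth in time with values in $H^{2-\varepsilon}$ for every $\varepsilon>0$.

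## 1 INTRODUCTION

We investigate the geometry of the solution to the problem

$$\min_{u\in L^2(I,\mathcal M(\Omega))} J(u)=\frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\alpha\|u\|_{L^2(\mathcal M)},\tag{P}$$

in which $I=[0,T]$ and the state $y$ is determined by

$$\begin{cases}\partial_ty-\Delta y=u&\text{in }\Omega_T=\Omega\times(0,T),\\ y=0&\text{on }\Sigma_T=\partial\Omega\times(0,T),\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}$$

The setting is that of [Casas, Clason, et al. 2013]. Thus $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded domain that is convex or of class $C^{1,1}$, and the data are $\alpha>0$, $y_0\in L^2(\Omega)$ and $y_d\in L^2(\Omega_T)$.

Problem (P) was proposed as a convex model for the placement of moving actuators. It has a unique solution $\bar u$. If $\bar\varphi$ is the adjoint state and $c(t)=\|\bar\varphi(t)\|_\infty$, then by [Casas, Clason, et al. 2013, Theorem 3.3]

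$$\operatorname{Supp}\bar u^\pm(t)\subset A_\pm(t):=\{x\in\Omega:\bar\varphi(x,t)=\mp c(t)\}\quad\text{for a.e. }t.\tag{1.2}$$

This is called a sparsity property, and computed controls do look sparse. However, (1.2) gives no information on the size of $A_\pm(t)$. Indeed, every compactly supported nonnegative measure is the spatial profile of an optimal control for some target; see section 6. This leaves open which actuators (P) actually selects.

We address this question under a regularity assumption on the target alone. Let $y_d\in H^{2,1}(\Omega_T)$. Theorem 5.1 shows that for almost every $t$ with $\bar u(t)\neq0$,

$$\bar u(t)=\sum_\pm\big(\partial_ty_d-\Delta y_d\pm c''(t)\big)\chi_{A_\pm(t)}\,dx+\bar u^s(t),\tag{1.3}$$

where $c''$ is an approximate derivative and **$\bar u^s(t)$ is concentrated on a set of Hausdorff dimension at most $n-1$**. The first term is a singular arc: it is present only where the state equals the target up to the offset $\pm c'(t)$. Everywhere else, the control is sparse in a geometric sense.

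For $n=1$, the measure $\bar u^s(t)$ is a sum of Dirac masses lying on countably many Hölder continuous curves. For $n=2,3$, point actuators never occur. Examples show that neither the bound $n-1$ nor the spatial Sobolev exponent $2$ can be lowered. For $n=2,3$, we do not prove that $\bar u^s(t)$ is rectifiable, and the bound concerns a set of full measure rather than the closed support.

Several earlier works are related to ours. Inclusions of the type (1.2) for other parabolic problems appear in [Kunisch et al. 2014; Casas and Kunisch 2016]. Results on finitely many Dirac masses rely on analyticity of the adjoint state, as in [Casas and Zuazua 2013], or assume that its extremal set is finite, as in [Leykekhman et al. 2020]. Analyticity is not available for (P), since the control acts in the observation region. The closest result in control theory is [Pieper and Vexler 2013], where bounded targets are shown to exclude Dirac masses in the elliptic problem. That result limits how concentrated a control can be, and our exclusion of Dirac masses is its parabolic counterpart. Our main result limits how spread out the control can be.

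The proof first establishes additional regularity in time. As a result, almost every time slice of $c\pm\bar\varphi$ solves a biharmonic obstacle problem with an $L^2$ load of arbitrary sign. For this obstacle problem, [Frehse 1973; Caffarelli and Friedman 1979] treat the regularity of solutions and [Aleksanyan 2019] treats flat free boundaries. Lower bounds on the dimension of related minimizing measures are given in [Balagué et al. 2013].

We need an upper bound on the dimension of the singular part of the contact measure. At degenerate contact points this measure resembles a harmonic measure. Harmonic measure has dimension at most one in the plane [Jones and Wolff 1988], but can have dimension greater than two in $\mathbb R^3$ [Wolff 1995]. The fourth order structure therefore has to be used. It enters through the inequality

$$\Delta\Big(\frac{w^{2/3}}{\Delta (w^{2/3})}\Big)\ge1,$$

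which holds for positive biharmonic functions $w$ wherever the denominator is positive. We apply it to blow-up limits, which we select by averaging over points and scales in the spirit of [Furstenberg 2008; Hochman and Shmerkin 2012].

The plan of the paper is the following. Section 2 recalls the optimality conditions and proves regularity in time. Section 3 contains local estimates (§ 3.1) and a growth estimate (§ 3.2) for the obstacle problem. The dimension bound is derived in section 4 and applied to (P) in section 5. Section 6 gives the examples.

## 2 OPTIMALITY CONDITIONS AND REGULARITY IN TIME

### 2.1 OPTIMALITY CONDITIONS

We recall some facts from [Casas, Clason, et al. 2013, sections 2 and 3]. Put $L=\partial_t-\Delta$, $L^*=-\partial_t-\Delta$, $H^{2,1}(\Omega_T)=L^2(I,H^2(\Omega))\cap H^1(I,L^2(\Omega))$ and

$$\mathcal Z=\{z\in H^{2,1}(\Omega_T):z=0\text{ on }\Sigma_T,\ z(T)=0\}.$$

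The operator $L^*:\mathcal Z\to L^2(\Omega_T)$ is an isomorphism, and $y\in L^2(\Omega_T)$ solves (1.1) if

$$\int_{\Omega_T}y\,L^*z\,dx\,dt=\int_0^T\langle u(t),z(t)\rangle\,dt+\int_\Omega y_0z(0)\,dx\qquad\forall z\in\mathcal Z.\tag{2.1}$$

A control $\bar u$ with state $\bar y$ is optimal if and only if some $\bar\varphi\in\mathcal Z$ satisfies

$$L^*\bar\varphi=\bar y-y_d,\qquad \|c\|_{L^2(I)}\le\alpha,\qquad\int_0^T\langle\bar u(t),\bar\varphi(t)\rangle\,dt=-\alpha\|\bar u\|_{L^2(\mathcal M)},\tag{2.2}$$

where $c(t)=\|\bar\varphi(t)\|_\infty$. These conditions force equality throughout

$$-\int_0^T\langle\bar u,\bar\varphi\rangle\,dt\le\int_0^T\|\bar u(t)\|_{\mathcal M}\,c(t)\,dt\le\alpha\|\bar u\|_{L^2(\mathcal M)}.$$

Hence there is $\lambda\ge0$ such that

$$\|\bar u(t)\|_{\mathcal M}=\lambda c(t),\qquad\langle\bar u(t),\bar\varphi(t)\rangle=-\lambda c(t)^2\qquad\text{for a.e. }t.\tag{2.3}$$

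In particular, $\bar u(t)=0$ for almost every $t$ with $c(t)=0$.

### 2.2 REGULARITY IN TIME

Although the norm in (P) couples all times, (2.3) is a monotone relation between $\bar\varphi(t)$ and $-\bar u(t)$ that does not depend on $t$. We can therefore use difference quotients, as for second order monotone evolution equations [Brezis 1972].

**Theorem 2.1.** *Let $I_0\subset(0,T)$ be an open interval and $y_d\in H^1(I_0,L^2(\Omega))$. Then*

$$\bar y\in H^1_{\rm loc}(I_0,L^2(\Omega)),\qquad\bar\varphi\in H^2_{\rm loc}(I_0,L^2(\Omega))\cap H^1_{\rm loc}(I_0,H^2(\Omega)),\qquad c\in H^1_{\rm loc}(I_0).$$

*Proof.* By (2.3), for all $s,t$ outside a null set,

$$\langle\bar u(t)-\bar u(s),\bar\varphi(t)-\bar\varphi(s)\rangle\le-\lambda\big(c(t)-c(s)\big)^2\le0.\tag{2.4}$$

Let $\eta\in C_c^\infty(I_0)$ and $D_\tau f=(f(\cdot+\tau)-f)/\tau$. For small $\tau>0$, the function $z=\eta^2D_\tau\bar\varphi$ and its translate $z(\cdot-\tau)$ belong to $\mathcal Z$ and vanish near $t=0$. We insert both in (2.1), subtract, and use (2.4). This gives

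$$\int_{\Omega_T}D_\tau\bar y\,\big[\eta^2D_\tau(\bar y-y_d)-2\eta\eta'D_\tau\bar\varphi\big]\,dx\,dt=\int_0^T\eta^2\langle D_\tau\bar u,D_\tau\bar\varphi\rangle\,dt\le0.$$

With norms in $L^2(\Omega_T)$, it follows that

$$\|\eta D_\tau\bar y\|\le\|\eta D_\tau y_d\|+2\|\eta'D_\tau\bar\varphi\|.$$

The right hand side stays bounded as $\tau\to0$, which proves the claim on $\bar y$.

Consequently, $L^*(\eta D_\tau\bar\varphi)=\eta D_\tau(\bar y-y_d)-\eta'D_\tau\bar\varphi$ is bounded in $L^2(\Omega_T)$, so that $\eta\,\partial_t\bar\varphi\in H^{2,1}(\Omega_T)$. The claim on $c$ follows from $|c(t)-c(s)|\le C\|\bar\varphi(t)-\bar\varphi(s)\|_{H^2(\Omega)}$. □

## 3 ANALYSIS OF THE OBSTACLE PROBLEM

The time slices of the adjoint state will lead to the following stationary problem.

**Definition 3.1.** *Let $O\subset\mathbb R^n$ be open and $g\in L^2_{\rm loc}(O)$. A function $w\in C(O)$ is a solution with load $g$ if there is a Radon measure $\mu\ge0$ on $O$ such that*

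$$w\ge0,\qquad\Delta^2w=\mu+g\ \text{ in }\mathcal D'(O),\qquad\operatorname{Supp}\mu\subset K:=\{w=0\}.\tag{3.1}$$

*We call $\mu$ the contact measure.*

In the rest of this section $n\in\{2,3\}$. We write $v=\Delta w$ and $\sigma=\mu+g\,dx$. Balls are open.

### 3.1 LOCAL ESTIMATES

The fundamental solution of $\Delta^2$ is

$$\Phi(x)=\frac{|x|^2\log|x|}{8\pi}\quad(n=2),\qquad\Phi(x)=-\frac{|x|}{8\pi}\quad(n=3).$$

On bounded sets, $\Phi$ is Lipschitz continuous and belongs to $H^2$, and its Hessian is bounded from above. In any ball $B\Subset O$, the function $w-\Phi*(\sigma|_B)$ is biharmonic. Hence $w\in H^2_{\rm loc}(O)$. Interior estimates for biharmonic functions and scaling give

$$\sup_{B_r(x)}\big(w+r|\nabla w|\big)\le C\Big(r^{-n}\int_{B_{2r}(x)}w+r^{4-n}|\sigma|(B_{2r}(x))\Big)\quad\text{if }B_{2r}(x)\Subset O.\tag{3.2}$$

Let $w_x(r)$ and $v_x(r)$ be the mean values of $w$ and $v$ over $\partial B_r(x)$. For $0<r<R$ and $B_R(x)\Subset O$, they satisfy

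$$v_x(R)-v_x(r)=\frac1{|\partial B_1|}\int_r^R\frac{\sigma(B_s(x))}{s^{n-1}}\,ds,\tag{3.3}$$

$$w_x(r)=w(x)+\int_0^rs^{1-n}\int_0^sv_x(\rho)\rho^{n-1}\,d\rho\,ds.\tag{3.4}$$

The next lemma is essentially contained in [Frehse 1973; Caffarelli and Friedman 1979]. We prove the version we need.

**Lemma 3.2.** *Let $w$ be a solution with load $g$.*

*(i) For every $x\in K$, the limit $V(x)=\lim_{r\to0}v_x(r)$ exists in $[0,\infty)$, and $\int_0^r\mu(B_s(x))s^{1-n}\,ds<\infty$ for small $r$.*

*(ii) If $g=0$ and $w\le1$ in $B_4\subset O$, then $|\nabla w|^2\le Cw$ and $|v|\le C$ in $B_1\setminus K$, where $C$ depends only on $n$.*

*Proof.* (i) We have $\int_{B_s(x)}|g|\le Cs^{n/2}$ and $n\le3$, so the contribution of $g$ to (3.3) converges as $r\to0$. Thus $V(x)$ exists in $[-\infty,\infty)$, and it is finite exactly when the stated integral converges. If $V(x)<0$, then (3.4) gives $w_x(r)<0$ for small $r$, which is impossible.

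(ii) Testing (3.1) with a cutoff function gives $\mu(B_3)\le C$. The representation by $\Phi$ then yields $D^2w\le C\,\mathrm{Id}$ in $B_2$, with $C\ge1$. For $x\in B_1\setminus K$ and $0\le s\le1$, it follows that

$$0\le w(x)-s|\nabla w(x)|+Cs^2.$$

The choice $s=\sqrt{w(x)/C}$ proves the gradient bound. We also obtain $v\le C_1$ a.e. in $B_2$.

For the lower bound, let $d=\operatorname{dist}(x,K)$. If $d\ge1/4$, interior estimates apply. Otherwise take $a\in K$ with $|x-a|=d$. By (i) and (3.3), the mean of $v$ over $B_{2d}(a)\subset B_2$ is nonnegative. Since $v$ is harmonic in $B_d(x)$,

$$C_1-v(x)\le\frac1{|B_d|}\int_{B_{2d}(a)}(C_1-v)\le2^nC_1.\qquad\square$$

### 3.2 GROWTH OF ENTIRE SOLUTIONS

In this subsection, $w$ is a solution in $\mathbb R^n$ with zero load and $K\ne\emptyset$. We assume that

$$w\text{ has polynomial growth}\qquad\text{and}\qquad\liminf_{R\to\infty}R^{-4}\sup_{B_R}w<\infty.\tag{3.5}$$

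On $D=\{w>0\}$, the function $w$ is smooth and $v$ is harmonic. We aim to show that $w$ cannot vanish to an order greater than three at a point of $\partial D$.

The first step is an inequality of Modica type. For positive entire solutions of semilinear biharmonic equations, such inequalities were proved in [Fazly et al. 2015; Ngô et al. 2018]. Here the zero set requires an additional barrier.

**Lemma 3.3.** *We have $|\nabla w|^2\le2wv$ and $v>0$ in $D$.*

*Proof.* Put $f=\sqrt w$ and $h=\Delta f$ in $D$. Since $v=2fh+2|\nabla f|^2$, the first claim is equivalent to $h\ge0$. Expanding $\Delta^2(f^2)=0$ gives

$$\mathcal Lh:=f\Delta h+4\nabla f\cdot\nabla h=-h^2-2|D^2f|^2\le-\tfrac53h^2,$$

where we used $|D^2f|^2\ge h^2/n$ and $n\le3$. Moreover,

$$\mathcal Lf^{-3/2}=-\tfrac32f^{-3/2}h-\tfrac94f^{-5/2}|\nabla f|^2\le-\tfrac32f^{-3/2}h.$$

Replacing $w$ by $R^{-4}w(R\,\cdot)$ replaces $h$ by $h(R\,\cdot)$. By (3.5) and Lemma 3.2(ii), there are $A>0$ and a sequence $R\to\infty$ such that the rescaled functions satisfy

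$$f\le A,\qquad|\nabla f|\le A,\qquad h\ge-A/f\qquad\text{in }\bar B_1\cap\{f>0\}.$$

For these rescaled functions, consider $F=h+\varepsilon f^{-3/2}+b$, where $\varepsilon>0$ and $b\ge0$ is smooth in $B_1$. The function $F$ is bounded from below and tends to $+\infty$ as $f\to0$. At a negative interior minimum we have $h<0$, $\varepsilon f^{-3/2}\le|h|$ and $\mathcal LF\ge0$. Hence $0\le-\frac53h^2+\frac32h^2+\mathcal Lb$, and so at such a point

$$h^2\le24A\big(|\Delta b|+|\nabla b|\big).\tag{3.6}$$

First take $b=\beta(1-|x|^2)^{-2}$. If $F$ were negative somewhere, it would have a negative interior minimum, and $h^2\ge b^2$ there. Since $|\Delta b|+|\nabla b|\le Cb^2/\beta$, this contradicts (3.6) when $\beta>24AC$. Thus $F\ge0$. Letting $\varepsilon\to0$ and then $R\to\infty$, we find that the original function $h$ satisfies $h\ge-\beta$ in $D$.

Now suppose that $m=-\inf_Dh>0$. Given $\delta\in(0,\frac12)$, choose $x_1\in D$ with $h(x_1)<-(1-\delta)m$, and take $b=m|x|^4$. For $R$ large and $\varepsilon$ small, $F(x_1/R)<-(1-\delta)m$. A minimum point $\hat x$ of $F$ in $\bar B_1\cap\{f>0\}$ then satisfies $|\hat x|^4<\delta$, and the rescaled $h$ is less than $-m/2$ there. Hence (3.6) gives $m^2\le CAm\sqrt\delta$, which is false for small $\delta$. This proves $h\ge0$.

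In particular $v\ge0$ in $D$. If $v$ vanished at a point, then $v$ and $\nabla w$ would vanish on a whole component of $D$. This is impossible, because $w=0$ on the nonempty boundary of that component. □

**Lemma 3.4.** *For $x\in D$ and $d=\operatorname{dist}(x,K)$, we have $w(x)\le32\,d^{3/2}e^d\,v(x)$.*

*Proof.* Fix $a\in K$ and put $r=|x-a|$, $\xi=r^{-3/2}e^{-r}$ and $\kappa=|\nabla\xi|/\xi=1+\frac3{2r}$. Since $n\le3$,

$$\frac{\Delta\xi}\xi\ge\frac3{4r^2}+\frac1r+1\ge\frac{\kappa^2}3.$$

By Lemma 3.2(ii), $\sqrt w$ is locally Lipschitz, so $w=O(r^2)$ near $a$. Thus $w\xi$ tends to zero at $K$ and, by (3.5), at infinity.

For $\varepsilon>0$, the quotient $w\xi/(v+\varepsilon)$ therefore attains its maximum in $D$. As $v$ is harmonic, $\Delta(w\xi)\le0$ at the maximum point. With Lemma 3.3 we obtain there

$$0\ge v-2\kappa\sqrt{2wv}+\tfrac13\kappa^2w,$$

which implies $\kappa^2w\le72v$. The maximum is thus at most $72\,\xi/\kappa^2\le32\,r^{1/2}e^{-r}\le32$. Let $\varepsilon\to0$ and choose $a$ nearest to $x$. □

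**Theorem 3.5.** *Let $w$ be a solution in $\mathbb R^n$, $n\in\{2,3\}$, with zero load. Assume (3.5) and $0\in\partial\{w>0\}$. Then for every $k>3$ there is $c_k>0$ such that*

$$\sup_{B_r}w\ge c_kr^k\qquad\text{for }0<r\le1.$$

*Proof. Step 1: a differential inequality.* In $D$, put

$$U=w^{1/3},\qquad Z=U^2,\qquad P=|\nabla U|^2,\qquad M=\Delta Z=2U\Delta U+2P.$$

Then $v=\frac32UM+3UP$. We have

$$\Delta P=2|D^2U|^2+2\nabla U\cdot\nabla\Delta U,$$

$$\nabla U\cdot\nabla M=2P\Delta U+2U\nabla U\cdot\nabla\Delta U+2\nabla U\cdot\nabla P.$$

Using these identities, we find

$$\Delta(UP)=\nabla U\cdot\nabla M-P\Delta U+2U|D^2U|^2,$$

$$\Delta(UM)=U\Delta M+2\nabla U\cdot\nabla M+2U(\Delta U)^2+2P\Delta U.$$

The equation $\Delta v=0$ therefore reads

$$U\Delta M+4\nabla U\cdot\nabla M=-2U\big((\Delta U)^2+2|D^2U|^2\big).$$

Multiplication by $U^3$ shows that $\operatorname{div}(Z^2\nabla M)\le0$. By Lemma 3.3,

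$$M=\tfrac23w^{-1/3}\Big(v-\frac{|\nabla w|^2}{3w}\Big)\ge\tfrac29w^{-1/3}v>0.\tag{3.7}$$

As $s\mapsto1/s$ is convex and decreasing, $\operatorname{div}(Z^2\nabla(1/M))\ge0$. The function $\psi=Z/M$ satisfies $Z\Delta\psi=\operatorname{div}(Z^2\nabla(1/M))+Z$, and hence

$$\Delta\psi\ge1\quad\text{in }D.\tag{3.8}$$

By (3.7), $0<\psi\le\frac92w/v$. Lemma 3.4 shows that $\psi$, extended by zero to $K$, is continuous in $\mathbb R^n$.

*Step 2: a lower bound for $\psi$.* We use the nondegeneracy argument for the classical obstacle problem; see [Caffarelli 1998]. For $x_1\in D\cap B_r$, the function $\psi-|x-x_1|^2/(2n)$ is subharmonic in $D\cap B_r$, positive at $x_1$ and nonpositive on $K$. It is therefore positive at some point of $\partial B_r$. Letting $x_1\to0$ gives

$$\sup_{B_r}\psi\ge\frac{r^2}{2n}.\tag{3.9}$$

*Step 3: an upper bound for $\psi$.* Let $\theta=3/k\in(0,1)$ and $b=(1-\theta)|x|^2/(4n)$. The set $\{x\in\partial B_1:\psi\ge b\}$ is a compact subset of $D$. Hence there is $A>0$ such that

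$$\psi\le AZ^\theta+b\tag{3.10}$$

holds on $\partial B_1$. We claim that it holds in $B_1$. If not, $\psi-AZ^\theta-b$ has a positive maximum at a point of $D\cap B_1$. Note that

$$\Delta Z^\theta\le\theta Z^{\theta-1}M=\theta Z^\theta/\psi.$$

At the maximum point $AZ^\theta<\psi$, and we reach the contradiction

$$1\le\Delta\psi\le\theta\frac{AZ^\theta}\psi+\frac{1-\theta}2\le\frac{1+\theta}2<1.$$

Finally, (3.9) and (3.10) give $A\sup_{B_r}Z^\theta\ge r^2/(4n)$. Since $Z^\theta=w^{2/k}$, the theorem follows. □

## 4 DIMENSION OF THE CONTACT MEASURE

We return to loads of arbitrary sign. We write $\mu=\mu^a\,dx+\mu^s$ for the Lebesgue decomposition and $\dim$ for Hausdorff dimension.

**Theorem 4.1.** *Let $1\le n\le3$, and let $w$ be a solution with load $g\in L^2_{\rm loc}(O)$. Its contact measure has the following properties.*

*(i) $\mu^a=-g\chi_K$ almost everywhere.*

*(ii) $\mu^s$ is concentrated on a Borel set of dimension at most $n-1$. For $n=1$, this set can be taken countable.*

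*(iii) For $n=2,3$, $\mu$ vanishes on Borel sets of zero logarithmic, respectively Newtonian, capacity.*

*Proof.* The statements are local. We may thus assume $\mu(O)<\infty$ and $g\in L^2(O)$, and we extend $\mu$ by zero to $\mathbb R^n$.

(i) We use the following result of [Ambrosio, Ponce, et al. 2020]: if $v\in L^1_{\rm loc}$ and $\Delta v$ is a locally finite measure, then the absolutely continuous part of $\Delta v$ vanishes a.e. on each level set of $v$. Since $w\in H^2_{\rm loc}(O)$, we have $v=\Delta w=0$ a.e. on $K$. Hence $\mu^a+g=0$ a.e. on $K$. Outside $K$, $\mu$ vanishes.

(iii) By Lemma 3.2(i), the logarithmic or Newtonian potential of $\mu$, with the kernel restricted to the unit ball, is finite at every point of $K$. A Borel set of positive $\mu$-measure thus contains a compact set of positive measure on which this potential is bounded. The restriction of $\mu$ to that set has finite energy, so the set has positive capacity.

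(ii) Let first $n=1$. Then $w\in C^2$ and $w'''\in BV_{\rm loc}$. Suppose that $x$ is an accumulation point of $K$ and a continuity point of $w'''$. By Rolle's theorem, zeros of $w''$ accumulate at $x$, so $w''(x)=w'''(x)=0$. This covers all but countably many points of $K$. The nonatomic part of the derivative of a $BV$ function vanishes on each level set [Ambrosio, Fusco, et al. 2000, Proposition 3.92]. Hence $(\mu+g\,dx)|_K$ is purely atomic, and so is $\mu^s$.

Now let $n\in\{2,3\}$. With $V$ from Lemma 3.2, define

$$K_+=\{x\in K:V(x)>0\},\qquad S=\Big\{x\in K:\limsup_{r\to0}\frac{\mu(B_r(x))}{r^d}=\infty\ \text{ for all }d>n-1\Big\}.$$

The density comparison theorem [Mattila 1995, Theorem 6.9] gives $\dim S\le n-1$. Lemmas 4.2 and 4.3 below show that $K_+\cup S$ has the required properties. □

**Lemma 4.2.** *We have $\dim K_+\le n-1$.*

*Proof.* Fix $x\in K_+$. Lemma 3.2(i) and $g\in L^2$ give $r^{2-n}|\sigma|(B_r(x))\to0$, while (3.4) gives $r^{-2}w_x(r)\to V(x)/(2n)$.

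By (3.2), every sequence $r\to0$ has a subsequence along which $r^{-2}w(x+r\,\cdot)$ converges locally uniformly to an entire biharmonic function $Q$ with $0\le Q\le C|\cdot|^2$. Its mean over $\partial B_1$ is positive. By Liouville's theorem, $Q$ is a nonzero positive semidefinite quadratic form, so its zero set lies in a hyperplane.

Fix $\delta\in(0,1)$. Let $F_i$ be the set of $x\in K_+$ such that, for every $r<1/i$, the set $K\cap B_r(x)$ lies within distance $\delta r$ of some hyperplane. We have just shown that $K_+=\bigcup_iF_i$.

For $x\in F_i$ and $r<1/i$, the set $F_i\cap B_r(x)$ can be covered by $C\delta^{1-n}$ balls of radius $\delta r$ centered in $F_i$, where $C$ depends only on $n$. Iteration gives

$$\dim F_i\le n-1+\frac{\log C}{\log(1/\delta)}.$$

The same bound holds for $K_+$, and we let $\delta\to0$. □

**Lemma 4.3.** *We have $\mu^s\big(K\setminus(K_+\cup S)\big)=0$.*

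*Proof.* Suppose the contrary. The measures $\mu^s$ and $|g|\,dx$ are mutually singular. By the Besicovitch differentiation theorem and Egorov's theorem, there are $d>n-1$, $r_0>0$ and a compact set $E\subset K\cap\operatorname{Supp}\mu$ with $\mu(E)>0$ such that

$$V(x)=0,\qquad\mu(B_r(x))\le r^d,\qquad\int_{B_r(x)}|g|\le\epsilon(r)\,\mu(B_r(x))\tag{4.1}$$

for all $x\in E$ and $r\le r_0$. Here $B_{r_0}(x)\Subset O$, $\epsilon(r)\le\frac12$, and $\epsilon(r)\to0$ as $r\to0$. Put $k=d+4-n$, so that $k>3$.

*Step 1: the size of $w$.* For $x\in E$ and $r>0$, define

$$p(x,r)=r^2\int_0^r\frac{\mu(B_s(x))}{s^{n-1}}\,ds.$$

This function is increasing in $r$, and

$$p(x,r)\le Cr^k\qquad\text{for }r\le r_0.\tag{4.2}$$

For fixed $r$, it is bounded on $E$. It is also bounded away from zero, because $E$ is a compact subset of $\operatorname{Supp}\mu$.

By (3.3) and (4.1), $v_x(r)$ is nondecreasing and comparable to $r^{-2}p(x,r)$ for $r\le r_0$. In addition,

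$$r^{4-n}\mu(B_{2r}(x))\le Cp(x,4r).\tag{4.3}$$

Together with (3.4) and (3.2), this yields

$$C^{-1}p(x,r/2)\le\sup_{B_r(x)}w\le\sup_{B_r(x)}\big(w+r|\nabla w|\big)\le Cp(x,4r)\qquad\text{for }r\le r_0/4.\tag{4.4}$$

*Step 2: growth in the mean.* Let $0<\rho\le s$. A ball of radius $s$ can be partitioned into at most $C(s/\rho)^n$ Borel sets of diameter less than $\rho$. The integral of $1/\mu(B_\rho(x))$ with respect to $\mu$ over each of these sets is at most one. By Fubini's theorem,

$$\int\frac{\mu(B_s(x))}{\mu(B_\rho(x))}\,d\mu(x)=\int\!\!\int_{B_s(x')}\frac{d\mu(x)}{\mu(B_\rho(x))}\,d\mu(x')\le C\Big(\frac s\rho\Big)^n\mu(\mathbb R^n).$$

For $0<r\le R$, the definition of $p$ gives

$$\frac{p(x,R)}{p(x,r)}\le\Big(\frac Rr\Big)^2\Big(1+Cr^{n-2}\int_r^R\frac{\mu(B_s(x))}{\mu(B_{r/2}(x))}\,s^{1-n}\,ds\Big).$$

Combining the two estimates, we arrive at

$$\int_E\frac{p(x,R)}{p(x,r)}\,d\mu(x)\le C\Big(\frac Rr\Big)^4.\tag{4.5}$$

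*Step 3: averaging over points and scales.* For $j\in\mathbb Z$, let

$$X_j(x,r)=\log_2\frac{p(x,2^jr)}{p(x,r)}.$$

Note that $X_j$ has the sign of $j$. Choose $x$ according to $\mu|_E/\mu(E)$ and, independently, $r$ uniformly in $\{2^{-1},\dots,2^{-N}\}$. Let $\mathbb P_N$ be the law of $(r,(X_j)_j)$ on the Polish space $[0,1]\times\mathbb R^{\mathbb Z}$. By (4.5),

$$\mathbb E_N\,2^{|X_j|}\le C\,2^{4|j|}\qquad\text{for all }j\in\mathbb Z.\tag{4.6}$$

Hence $(\mathbb P_N)$ is tight, and a subsequence converges weakly to a probability measure $\mathbb P$. Under $\mathbb P$, we have $r=0$ almost surely, and (4.6) remains valid.

For fixed $j\ge1$ and $N\ge j$, the sum over scales telescopes:

$$\sum_{i=1}^N|X_{-j}(x,2^{-i})|=\sum_{i=1}^j\log_2p(x,2^{-i})-\sum_{i=N+1}^{N+j}\log_2p(x,2^{-i}).$$

By (4.2), this is at least $kjN-C_j$ for large $N$, uniformly in $x\in E$. Since (4.6) gives uniform integrability, we conclude that

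$$\mathbb E\,|X_{-j}|\ge kj\qquad\text{for all }j\ge1.\tag{4.7}$$

*Step 4: blow-up.* For $\mathbb P$-almost every sequence $X$, the following hold.

(a) There are $x_l\in E$ and $r_l\to0$ with $X_j(x_l,r_l)\to X_j$ for every $j$.

(b) $\liminf_{j\to\infty}2^{X_j-4j}<\infty$ and $\sum_{j\ge0}2^{X_j-5j}<\infty$.

Property (a) holds because the closure of $\{(r,X(x,r)):x\in E,\ 0<r\le1\}$ has full measure under every $\mathbb P_N$, and hence under $\mathbb P$. Property (b) follows from (4.6) by Fatou's lemma and monotone convergence.

Fix such an $X$ and set

$$W_l=\frac{w(x_l+r_l\,\cdot)}{p(x_l,r_l)}.$$

By (4.4) and (a), a subsequence converges locally uniformly in $\mathbb R^n$ to a function $W\ge0$ with $W(0)=0$ and

$$C^{-1}2^{X_{j-1}}\le\sup_{B_{2^j}}W\le C\,2^{X_{j+2}}\qquad\text{for all }j\in\mathbb Z.\tag{4.8}$$

By (4.1) and (4.3), the load of $W_l$ tends to zero in $L^1_{\rm loc}$. Hence $\Delta^2W$ is a nonnegative measure. By uniform convergence, it vanishes on $\{W>0\}$. Thus $W$ is a solution in $\mathbb R^n$ with zero load.

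The lower bound in (4.8) shows that $0\in\partial\{W>0\}$. The upper bound and (b) give (3.5). Theorem 3.5 now applies with every exponent greater than three, and the upper bound in (4.8) yields

$$\limsup_{j\to\infty}\frac{|X_{-j}|}j\le3\qquad\mathbb P\text{-almost surely}.$$

By (4.6) and Jensen's inequality, $\mathbb E\,2^{|X_{-j}|/j}\le(C2^{4j})^{1/j}$ is bounded. The variables $|X_{-j}|/j$ are therefore uniformly integrable, and

$$\limsup_{j\to\infty}\frac{\mathbb E\,|X_{-j}|}j\le3<k.$$

This contradicts (4.7). □

## 5 STRUCTURE OF THE OPTIMAL CONTROL

We state the main result in local form. For $y_d\in H^{2,1}(\Omega_T)$, one can take $I_0=(0,T)$ and $\omega=\Omega$, which gives (1.3). Let $\bar u(t)=\bar u^a(t)\,dx+\bar u^s(t)$ be the Lebesgue decomposition, and recall that $\bar u(t)=0$ when $c(t)=0$.

**Theorem 5.1.** *Let $I_0\subset(0,T)$ be an open interval and let $\omega\subset\Omega$ be open. Assume that*

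$$y_d\in H^1(I_0,L^2(\Omega)),\qquad\Delta y_d\in L^2(\omega\times I_0).\tag{5.1}$$

*Then the following hold for almost every $t\in I_0$ with $c(t)>0$.*

*(i) The density $\bar u^a(t)$ vanishes outside $A_+(t)\cup A_-(t)$. If $A_\pm(t)\cap\omega$ has positive Lebesgue measure, then $c'$ has an approximate derivative $c''(t)$, and*

$$\bar y=y_d\pm c'(t),\qquad\bar u^a=\partial_ty_d-\Delta y_d\pm c''(t)\qquad\text{a.e. in }A_\pm(t)\cap\omega.$$

*(ii) The measure $\bar u^s(t)|_\omega$ is concentrated on a Borel set of Hausdorff dimension at most $n-1$. For $n=1$, it is a sum of at most countably many Dirac masses.*

*(iii) For $n=2,3$, the measure $|\bar u(t)|$ vanishes on Borel subsets of $\omega$ of zero capacity. In particular, it has no atoms in $\omega$.*

*Proof.* We have $\bar u=L\bar y$, $\bar y=y_d+L^*\bar\varphi$ and $LL^*=-\partial_t^2+\Delta^2$. Therefore

$$\Delta^2\bar\varphi=\bar u+g\quad\text{in }\mathcal D'(\omega\times I_0),\qquad g:=\partial_t^2\bar\varphi-Ly_d.$$

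By Theorem 2.1 and (5.1), $g\in L^2_{\rm loc}(I_0,L^2(\omega))$. Using a countable dense family of spatial test functions, we find that

$$\Delta^2\bar\varphi(t)=\bar u(t)+g(t)\quad\text{in }\mathcal D'(\omega)$$

for almost every $t$. Fix such a $t$ for which also $c(t)>0$, $\bar\varphi(t)\in H^2(\Omega)$, $g(t)\in L^2(\omega)$ and (1.2) hold.

On the open set $O_\pm=\{x\in\omega:\mp\bar\varphi(x,t)>0\}$, we have $\bar u(t)=\pm\bar u^\pm(t)$. Hence $w=c(t)\pm\bar\varphi(t)$ is a solution in $O_\pm$ in the sense of Definition 3.1. Its load is $\pm g(t)$, its zero set is $A_\pm(t)\cap\omega$, and its contact measure is $\bar u^\pm(t)|_\omega$. Theorem 4.1 gives (ii), (iii) and

$$\bar u^a(t)=Ly_d(t)-\partial_t^2\bar\varphi(t)\quad\text{a.e. in }A_\pm(t)\cap\omega.\tag{5.2}$$

It remains to identify the terms in (i). The weak derivatives of a Sobolev function vanish a.e. on each of its level sets. Apply this to $\bar\varphi(t)\in H^2(\Omega)$, to its gradient, and to $\bar\varphi\pm c\in H^1_{\rm loc}(\Omega\times I_0)$. We obtain

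$$\Delta\bar\varphi=0,\qquad\partial_t\bar\varphi=\mp c'\qquad\text{a.e. on }\{(x,t):x\in A_\pm(t)\}.$$

The adjoint equation then gives $\bar y=y_d\pm c'$ on this set.

For almost every $x$, the function $\partial_t\bar\varphi(x,\cdot)$ is locally absolutely continuous and equals $\mp c'$ a.e. on $\{t:x\in A_\pm(t)\}$. At almost every density point of this set of times, $c'$ is therefore approximately differentiable, with $\partial_t^2\bar\varphi(x,t)=\mp c''(t)$. Fubini's theorem and (5.2) complete the proof. □

In one dimension, the Dirac masses at different times can be joined into trajectories.

**Corollary 5.2.** *Let $n=1$ and assume (5.1). There are countably many functions $\gamma_i\in C^{0,2/3}(I_0)$ such that, for almost every $t\in I_0$,*

$$\bar u^s(t)|_\omega=\sum_im_i(t)\,\delta_{\gamma_i(t)}\qquad\text{with }\sum_i|m_i(t)|<\infty.$$

*Proof.* By Theorem 5.1(ii), it suffices to cover the atoms by countably many Hölder graphs over each compact interval $I_1\subset I_0$.

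For almost every $t$, the measure $\sigma_t=-\partial_x^2\bar y(t)=\bar u(t)-\partial_t\bar y(t)\,dx$ has the same atoms as $\bar u(t)$. The maximal function of $\|\partial_t\bar y\|_{L^2(\Omega)}\chi_{I_1}$ is finite a.e. Hence, for almost every $t\in I_1$ and all large $k\in\mathbb N$,

$$\|\bar y(t)-\bar y(s)\|_{L^2(\Omega)}\le k|t-s|\qquad\forall s\in I_1.\tag{5.3}$$

Let $G_{k,l}$ consist of the pairs $(x,t)$ for which (5.3) holds, $B_{2/l}(x)\subset\Omega$, and

$$|\sigma_t(\{x\})|\ge\frac1k,\qquad|\sigma_t|\big(B_{2/l}(x)\setminus\{x\}\big)\le\frac1{4k}.$$

Up to a null set of times, these sets cover all atoms.

Take $(x,t),(x',s)\in G_{k,l}$ with $0<\delta=|x-x'|<1/l$. Choose $\zeta\in C_c^\infty(B_\delta(x))$ with $0\le\zeta\le1=\zeta(x)$ and $\|\zeta''\|_{L^2}\le C\delta^{-3/2}$. Then

$$\frac1{2k}\le|\langle\sigma_t-\sigma_s,\zeta\rangle|\le Ck\,\delta^{-3/2}|t-s|.$$

Thus $\delta\le C_k|t-s|^{2/3}$. The part of $G_{k,l}$ lying over a spatial interval of length less than $1/l$ is therefore the graph of a Hölder function on a subset of $I_1$. Such a function extends to $I_0$ with the same exponent. □

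*Remark 5.3.* The one-dimensional targets $z_1$ and $z_2$ in [Casas, Clason, et al. 2013, section 7] satisfy (5.1) after finitely many points and times are removed. The diffusion coefficient used there can be eliminated by rescaling time. For both targets, the singular part of the optimal control is therefore purely atomic at almost every time.

*Remark 5.4.* Theorem 4.1 also applies to the elliptic problem of [Casas, Clason, et al. 2012] for the Laplacian. There $\Delta^2\bar\varphi=\bar u+\Delta y_d$, $|\bar\varphi|\le\alpha$ and $\operatorname{Supp}\bar u^\pm\subset\{\bar\varphi=\mp\alpha\}$. If $\Delta y_d\in L^2_{\rm loc}(\Omega)$, then $\bar u$ is the sum of $-\Delta y_d\,\chi_{\{|\bar\varphi|=\alpha\}}\,dx$ and a measure concentrated on a set of dimension at most $n-1$.

## 6 EXAMPLES

Let $y_0=0$. Choose a nonnegative $c\in C_c^\infty(0,T)$ with $\|c\|_{L^2(I)}=\alpha$, a compactly supported $\zeta\in H^2(\Omega)$ with $0\le\zeta\le1$, and a nonzero finite measure $\nu\ge0$ supported in $\{\zeta=1\}$. Define

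$$\bar u(t)=c(t)\nu,\qquad\bar\varphi(t)=-c(t)\zeta,\qquad y_d=\bar y-L^*\bar\varphi,$$

where $\bar y$ is the state associated with $\bar u$. Then (2.2) holds, so $\bar u$ is the solution to (P). Any nonzero finite measure $\nu\geq0$ with compact support in $\Omega$ can be used.

The target has zero initial and boundary values and satisfies

$$Ly_d=c\,(\nu+\Delta^2\zeta)-c''\zeta.$$

It therefore belongs to $H^{2,1}(\Omega_T)$ whenever $\nu+\Delta^2\zeta\in L^2(\Omega)$.

**Example 6.1 (the density can be present).** If $\zeta$ is smooth and $\nu$ has a smooth density, then $y_d\in H^{2,1}(\Omega_T)$ and the optimal control is absolutely continuous. The first term in (1.3) therefore cannot be omitted.

**Example 6.2 (the dimension $n-1$ is attained).** Let $B_\rho(a)\Subset\Omega$. Take $\zeta=1-\big||x-a|-\rho\big|^3$ near $\partial B_\rho(a)$, and let $\zeta$ be smooth elsewhere. For

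$$\nu=12\,\mathcal H^{n-1}|_{\partial B_\rho(a)},$$

we have $\nu+\Delta^2\zeta\in L^\infty(\Omega)$. Thus $y_d\in H^{2,1}(\Omega_T)$, and the optimal control is a surface measure.

**Example 6.3 (two spatial derivatives are needed).** Consider a symmetric Cantor set whose $j$-th generation consists of $2^j$ intervals of length $2^{-j}/(j+1)$. Let $\nu$ be the $n$-fold product of its natural measure, scaled and translated into $\Omega$, and let $\zeta$ be smooth.

The measure $\nu$ is singular and satisfies $\nu(B_r(x))\le C_\varepsilon r^{n-\varepsilon}$ for every $\varepsilon>0$. It therefore vanishes on all sets of dimension less than $n$. Its Riesz energies of all orders less than $n$ are finite, so $\nu\in H^{-\varepsilon}$ for every $\varepsilon>0$.

Let $(\lambda_j,e_j)$ be the Dirichlet eigenpairs of $-\Delta$. The $j$-th Fourier coefficient of $\bar y(t)$ is

$$\langle\nu,e_j\rangle\int_0^te^{-\lambda_j(t-s)}c(s)\,ds.$$

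This coefficient and each of its time derivatives are $O(|\langle\nu,e_j\rangle|/\lambda_j)$. Hence $y_d\in C^\infty(I,H^{2-\varepsilon}(\Omega))$ for every $\varepsilon>0$. Yet whenever $c(t)>0$, the optimal control is singular and is not concentrated on any set of dimension less than $n$.

## 7 CONCLUSION

For $n\le3$ and targets in $H^{2,1}(\Omega_T)$, the solution to (P) has, at almost every time, only two kinds of components. One is a density that makes the state follow the target up to an offset depending on time. The other is concentrated on a set of codimension at least one. No assumption on the adjoint state is needed. For $n=2,3$, our argument leaves undecided whether the second component is always a weighted surface measure on countably many hypersurfaces.
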